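# Exact Bayes risks in supersmooth deconvolution with weighted signal and noise

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 62G05, 62M20, 32U35.

*Key words and phrases.* Deconvolution, Bayes estimation, Wiener filter, extremal function, Szegő function.

## Abstract

We observe $a*x+\epsilon h\zeta$, where $x=h_1\xi$ and the processes $\xi,\zeta$ are stationary and Gaussian. The weights $h,h_1\in L_2$ are smooth, and $h$ decays at most polynomially. Under regularity conditions we find the exact asymptotics of the Bayes risk in two settings.

In the first, on $\mathbb R^d$, the weight $h_1$ decays like $\exp(-|t|^p)$. One of $a,\xi$ is supersmooth of order $\beta$, and the other has finite smoothness. The classical frequency band gives the risk if and only if $1/p+1/\beta>1$. Otherwise a larger convex body, defined by a plurisubharmonic extremal function, takes its place.

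In the second, on the line, $\zeta$ is white and $h_1\ge ch$ is band-limited. Both $a$ and $\xi$ are supersmooth of the same order $\beta\le2$, with a further restriction on $h_1$ if $\beta=2$. The risk is then given by the Szegő function of a strip.

We also answer a question of Ermakov. For a kernel of finite smoothness, a prior spectral density comparable to $\exp(-2|\omega|^\beta)$ and a sufficiently smooth $h_1$, the Wiener filter is asymptotically Bayes if and only if $\beta\le1$.

## 1 Introduction and main results

### 1.1 Introduction

Consider a convolution equation on $\mathbb R^d$ with a known real kernel $a$, a random solution $x$ and a noisy right-hand side:
$$Y=a*x+\epsilon h\zeta,\qquad x=h_1\xi. \tag{1.1}$$
Here $\xi$ and $\zeta$ are independent centred stationary Gaussian processes with spectral densities $V$ and $R$. The weights $h,h_1\in L_2$ are positive. We study the Bayes risks
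$$\rho_\epsilon(t)=\operatorname{Var}(x(t)\mid Y),\qquad \rho_\epsilon=\int\rho_\epsilon(t)\,dt$$
as $\epsilon\to0$. A family of estimators $x^*_\epsilon$ is asymptotically Bayes if $\mathbb E\|x_\epsilon^*-x\|^2\sim\rho_\epsilon$.

For constant weights, Wiener's theory [17] gives
$$\rho_\epsilon(t)=(2\pi)^{-d}\int\frac{\epsilon^2h^2h_1^2VR}{h_1^2|A|^2V+\epsilon^2h^2R}\,d\omega, \tag{1.2}$$
where $A$ is the Fourier transform of $a$. Local versions of (1.2) serve as approximations in signal processing [8].

Ermakov [4], [5] introduced the weights so that the solution could have finite power. His Bayes theorem in [5] concerns $d=1$, a kernel of finite smoothness, a supersmooth $\xi$, and a weight $h_1\ge ch$ that is smoother than $\xi$. It states that a projection estimator is asymptotically Bayes. The risk is the noise power in the classical band, that is, at the frequencies where the signal exceeds the noise.

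Three questions remain after [5]. What happens for supersmooth kernels? What happens when the solution decays faster than the noise? Is the Wiener filter asymptotically Bayes? The last one is explicitly left open there.

Theorems 1 and 2 treat rapidly decaying solutions when one of $a,\xi$ is supersmooth. The classical band stops being correct exactly when the decay in time and the decay in frequency reach the threshold of the uncertainty principle. Theorem 3 answers the question on Wiener filters. Theorem 4 treats a kernel and a solution that are supersmooth of the same order. There the risk depends on the weights through averages of their logarithms.

The closest earlier results, apart from [5], are these.

- Widom [16] found three regimes for the eigenvalues of a convolution operator on an interval.
- For $A=R=1$, the function $\rho_\epsilon(t)$ is essentially the reciprocal of a regularized Christoffel function. Pauwels, Bach and Vert [14] found its asymptotics for priors of Sobolev type.
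- Huang [11] obtained local Paley–Wiener limits for polynomials on symmetric convex bodies.
- In density deconvolution, Meister [13] used compact support to extrapolate the spectrum. Butucea and Tsybakov [3] found sharp minimax risks when the noise is smoother than the density.

We borrow localization by rapidly decreasing functions from the theory of Christoffel functions [12]. The $\bar\partial$-construction of peak functions comes from the theory of Bergman kernels [1]. The two kernels in Section 2.8 are those of Szegő and Garabedian [6].

Put $\hat f(\omega)=\int e^{i\omega\cdot t}f(t)\,dt$, and let $M(D)$ denote multiplication of $\hat f$ by $M$. The densities $V,R$ are the Fourier transforms of the covariances. We write $\|\cdot\|$ for the $L_2$-norm and
$$\|f\|_W^2=(2\pi)^{-d}\int|\hat f|^2W^{-1}d\omega,\qquad \langle t\rangle=(1+|t|^2)^{1/2},\qquad L=\log(1/\epsilon).$$
The letters $c,C$ denote positive constants. The notation $O(L^{-\infty})$ means $O(L^{-k})$ for every $k$.

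A smooth function $M$ without zeros is called a *symbol of order $k$* if $|M(\omega)|\sim|\omega|^k$ at infinity and $|\partial^jM|\le C_j\langle\omega\rangle^{k-|j|}$ for all $j$. Throughout, the noise satisfies the following assumptions.

**R.** The function $R$ is a symbol of order $-\alpha$, where $\alpha\ge0$. White noise is allowed.

**H1.** The weight $h\in L_2$ is positive and smooth, and $|\partial^j\log h(t)|\le C_j\langle t\rangle^{-|j|}$ for $|j|\ge1$.

### 1.2 Main results. One supersmooth component

Let $|\cdot|_K$ and $|\cdot|_B$ be norms on $\mathbb R^d$ with closed unit balls $K$ and $B$. For $p,\beta>0$ put
$$Q(t)=|t|_K^p,\qquad \phi(\omega)=|\omega|_B^\beta,\qquad \sigma=\frac1p+\frac1\beta.$$

**H2.** The weight $h_1$ is positive and smooth, $\log h_1\sim-Q$ at infinity, and $|\partial^j\log h_1(t)|\le C_j\langle t\rangle^{p-|j|}$ for $|j|\ge1$.

We consider two alternatives.

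**A1** (supersmooth solution). The density $V$ is positive and continuous, and $\log V\sim-2\phi$. The function $A$ is a symbol of order $-\gamma$, and $m=\gamma-\alpha/2\ge0$.

**A2** (supersmooth kernel). The function $A$ is smooth and has no zeros, $\log|A|\sim-\phi$, and $|\partial^jA|\le C_j\langle\omega\rangle^{C_j}|A|$ for all $j$. The density $V$ is a symbol of order $-2m$, where $2m>d$.

In both cases the classical band is asymptotically $L^{1/\beta}B$. We now define the band $\Omega S$ that actually governs the risk. Put
$$\begin{aligned}&T=L^{1/p},\quad \Omega=L^{1/\beta},\quad N=T\Omega&&\text{if }\sigma\ge1,\\ &N=\frac{L}{(1-\sigma)\log L},\quad T=N^{1/p},\quad\Omega=N/T&&\text{if }\sigma<1.\end{aligned}$$
If $\sigma>1$, put $S=B$.

Let $\sigma\le1$, so that $p,\beta>1$. Put $\psi(y)=\sup_\omega(\omega\cdot y-\phi(\omega))$. Call a plurisubharmonic function $v$ on $\mathbb C^d$ *admissible* if $v\le Q$ on $\mathbb R^d$ and
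$$v(z)\le1+\psi(\operatorname{Im}z)\quad(\sigma=1),\qquad v(z)\le\log\langle z\rangle+O(1)\quad(\sigma<1).$$
Let $u$ be the supremum of all admissible functions. Define $S$ as the convex body with support function
$$H_S(y)=\lim_{r\downarrow0}u(iry)/r.$$
Theorem 2 shows that this definition makes sense.

**Theorem 1.** *Assume R, H1, H2. Under A1,*
$$\rho_\epsilon\sim\epsilon^2\|h\|^2\,\Omega^{d+2m}(2\pi)^{-d}\int_S|\omega|^{2m}d\omega. \tag{1.3}$$
*Under A2,*
$$\rho_\epsilon\sim\|h_1\|^2\,\Omega^{d-2m}(2\pi)^{-d}\int_{\mathbb R^d\setminus S}|\omega|^{-2m}d\omega. \tag{1.4}$$
*For fixed $t$, the same formulas hold for $\rho_\epsilon(t)$, with $h^2(t)$ and $h_1^2(t)$ in place of the squared norms.*

**Theorem 2.** *Let $\sigma\le1$. There is a symmetric convex body $S$ such that $u(rz)/r\to H_S(\operatorname{Im}z)$ locally uniformly as $r\downarrow0$.*

*If $\sigma=1$, then $S\supset(1+c)B$ for some $c>0$.*

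*If $\sigma<1$, then $S=\kappa_pK^\circ$, where $K^\circ$ is the polar body of $K$ and*
$$\kappa_p=\frac p{p-1}\left(\frac{2\,\Gamma((p+1)/2)}{\sqrt\pi\,\Gamma(p/2)}\right)^{1/p}.$$

Thus the classical band gives the wrong constant if $\sigma=1$. It gives the wrong order if $\sigma<1$, because then $\Omega/L^{1/\beta}\to\infty$. In that case even the shape of the band is determined by the weight $h_1$.

**Example 1.** Let $Q=c_1|t|^2$ and $\phi=c_2|\omega|^2$. Then
$$S=\left(\frac{\sinh2s}{2s}\right)^{1/2}B,\qquad \sinh s=2\sqrt{c_1c_2}. \tag{1.5}$$
This is verified at the end of Section 2.6.

**Example 2.** Let $d=1$, $A=e^{-\omega^2}$ and $Q=|t|^p$, and assume R, H1, H2, A2. Then
$$\rho_\epsilon\sim\frac{\|h_1\|^2\,\omega_\epsilon^{1-2m}}{\pi(2m-1)},\qquad \omega_\epsilon=\begin{cases}\sqrt L,&p<2,\\ 1.76\ldots\sqrt L,&p=2,\\ \kappa_p\left(\dfrac{2pL}{(p-2)\log L}\right)^{1-1/p},&p>2.\end{cases}$$
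For $p\ge2$ the Bayes estimator recovers frequencies at which the signal lies far below the noise.

### 1.3 Main results. Wiener filters

A *convolution estimator* has the form $\mathcal K(D)Y$. The Wiener filter of [5] is the convolution estimator with
$$\mathcal K=\frac{\|h_1\|^2\bar AV}{\|h_1\|^2|A|^2V+\epsilon^2\|h\|^2R}.$$
In the next theorem $h_1$ may satisfy H1 instead of H2, which allows $h_1\ge ch$ as in [5]. In that case we put $\sigma=\infty$.

**Theorem 3.** *Assume R and H1, and let $h_1$ satisfy H1 or H2.*

*(i) Assume A1 with $\log V=-2\phi+O(1)$, and let $\int|\hat h_1|^2e^{M\phi}d\omega<\infty$ for every $M$. The Wiener filter is asymptotically Bayes if and only if $\beta\le1$. If $\beta>1$, its risk is at least $\rho_\epsilon\exp(cL^{1-1/\beta})$ for small $\epsilon$.*

*(ii) Assume A2. If $\sigma>1$, the Wiener filter is asymptotically Bayes. If $\sigma\le1$, no family of convolution estimators is asymptotically Bayes.*

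The condition on $\hat h_1$ in (i) is an integral form of assumption H5 of [5].

### 1.4 Main results. Two supersmooth components

**A3.** We have $d=1$ and $R\equiv1$. The functions $A,V$ are smooth, even and positive. For some $b_1,b_2>0$ and $0<\beta\le2$,
$$A(\omega)=e^{-b_1|\omega|^\beta},\qquad V(\omega)=e^{-2b_2|\omega|^\beta}\qquad(|\omega|\ge1).$$

**H3.** The weight $h_1$ satisfies H1, $h_1\ge ch$, and $\hat h_1$ is supported in $[-\tau,\tau]$. For some $\eta>0$ we have $|h_1(t+iy)|\ge ch_1(t)$ when $|y|\le\eta$. If $\beta=2$, then $\eta>\tau\max(b_1,b_2)$.

The existence of some $\eta>0$ is automatic. Indeed, $h_1$ is reproduced by convolution with a band-limited Schwartz function, so $|h_1'(t+iy)|\le Ch_1(t)$ for bounded $y$. The condition for $\beta=2$ holds for $h_1(t/M)$ once $M$ is large.

Put $b=b_1+b_2$ and $\theta=b_2/b$. For each $t$ define the local cut-off $\lambda$ and the numbers $y_1,y_2,\Delta$ by
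$$e^{-b\lambda^\beta}=\epsilon h(t)/h_1(t),\qquad y_j=\beta b_j\lambda^{\beta-1},\qquad\Delta=y_1+y_2.$$
Let $\mathcal P_y$ be convolution with the Poisson kernel $y/(\pi(s^2+y^2))$. Let $U$ be the harmonic function of at most logarithmic growth in the strip $-y_1<\operatorname{Im}z<y_2$ with boundary values
$$U(s+iy_2)=\mathcal P_{y_2}[\log h_1](s),\qquad U(s-iy_1)=\log h^2(s)-\mathcal P_{y_1}[\log h_1](s).$$

**Theorem 4.** *Assume A3, H1, H3. Then, uniformly in $t\in\mathbb R$,*
$$\rho_\epsilon(t)=\frac{\epsilon^{2\theta}}{2\Delta\sin\pi\theta}\,h_1(t)\,e^{U(t)}\,(1+o(1)). \tag{1.6}$$
*The estimator (2.19) attains this risk uniformly in $t$, and so is asymptotically Bayes.*

Let $\Delta_0=\beta b(L/b)^{1-1/\beta}$. For fixed $t$ we have $\Delta\sim\Delta_0$. The strip shrinks if $\beta<1$, is fixed if $\beta=1$, and expands if $\beta>1$.

**Example 3.** Let $\beta<1$. Then $h_1e^U\sim h^{2\theta}h_1^{2-2\theta}$ uniformly, and $\Delta_0/\Delta\le C(1+\log^+(h_1/h))^{1/\beta}$. Dominated convergence gives
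$$\rho_\epsilon\sim\frac{\epsilon^{2\theta}}{2\Delta_0\sin\pi\theta}\int h^{2\theta}h_1^{2-2\theta}dt.$$
By (2.13) below, the best convolution estimator has $\|h\|^{2\theta}\|h_1\|^{2-2\theta}$ in place of the integral. By Hölder's inequality it is asymptotically Bayes only for proportional weights.

**Example 4.** Let $1<\beta\le2$, $h\sim|t|^{-n}$ and $h_1\sim|t|^{-n_1}$, where $1<n_1\le n$. Put $n_2=n_1+2\theta(n-n_1)$. Rescaling the strip by $\Delta$ shows that $U(t)=-n_2\log(\Delta+|t|)+O(1)$, and that $U(t)+n_2\log\Delta$ has a limit independent of $t$. Hence
$$\rho_\epsilon\sim C(\theta,n,n_1)\,\epsilon^{2\theta}\Delta_0^{-1-n_2}\int h_1\,dt.$$
The risk involves the $L_1$-norm of $h_1$. By (2.13), every convolution estimator has risk at least $c\epsilon^{2\theta}/\Delta_0$, which is of larger order.

**Remark.** We do not treat noise weights with faster than polynomial decay. Nor do we treat two supersmooth components whose orders differ or exceed $2$.

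## 2 Proofs of Theorems

### 2.1 Reduction to two propositions

The conditional variance of $x(t)$ is its squared distance from the span of the variables $\int Yg$. Thus
$$\rho_\epsilon(t)=h_1^2(t)\inf_{g\in L_2}\left\{\|V^{1/2}(D)(\delta_t-h_1\bar A(D)g)\|^2+\epsilon^2\|R^{1/2}(D)(hg)\|^2\right\}. \tag{2.1}$$
Computing the same distance through the orthogonal complement gives
$$\rho_\epsilon(t)=\sup_f\frac{|h_1(t)f(t)|^2}{\mathcal E(f)},\qquad \mathcal E(f)=\|f\|_V^2+\epsilon^{-2}\|R^{-1/2}(D)\,h^{-1}A(D)(h_1f)\|^2. \tag{2.2}$$
Complex-valued functions may be used in both formulas.

In Sections 2.1–2.6 we treat A1 and A2 together.

- Under A1, put $w=h_1/h$, and let $\mathcal F$ be the space with norm $\|f\|_{\mathcal F}=\|f\|_V$.
- Under A2, put $w=h_1$, and let $\mathcal F$ consist of the functions $f=\bar A(D)g$, $g\in L_2$, with $\|f\|_{\mathcal F}=\|R^{1/2}(D)(hg)\|$.

In both cases $w$ satisfies H2. There are also an integer $j_0$ and functions $W_1,W_2$ with $\log W_i\sim-2\phi$ such that
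$$\|f\|_{\mathcal F}\le C\|f\|_{W_1},\qquad f=\sum_{|j|\le j_0}t^jf_j\quad\text{with}\quad\|f_j\|_{W_2}\le C\|f\|_{\mathcal F}. \tag{2.3}$$
This is trivial under A1. Under A2 take $W_1=|A|^2$. Write $g=\langle t\rangle^{2k}g_0$ with $k$ large, so that $\|g_0\|_{H^{-\alpha/2}}\le C\|f\|_{\mathcal F}$ by H1. Commuting the polynomial $\langle t\rangle^{2k}$ with $\bar A(D)$ gives the decomposition.

Let $t_\epsilon\to t_0$ along some sequence $\epsilon\to0$, and put $\bar t_\epsilon=Tt_\epsilon$. Define
$$\mathcal B_\epsilon=\{f:\|f\|_{\mathcal F}\le1,\ \|wf\|_{H^{-m}}\le\epsilon\},\qquad f^\sharp(s)=\epsilon^{-1}(wf)(\bar t_\epsilon+s/\Omega).$$

Put $\vartheta=1/\sigma$ if $\sigma>1$ and $\vartheta=1/2$ otherwise, and fix $\vartheta'\in(\vartheta,1)$. Let $\mathcal G$ consist of the functions whose Fourier transforms are compactly supported and of Gevrey order $1/\vartheta'$. These functions and their derivatives are $O(\exp(-c|s|^{\vartheta'}))$. Fix a cut-off $\chi$ of the same Gevrey order, equal to $1$ for $|t|\le1$ and supported in $|t|<2$.

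A *taper* is a family $\mu_\epsilon\in C_c^\infty$ such that $\mu_\epsilon(0)=1$ and, for some $c>0$ and all $j$,
$$|\partial^j\mu_\epsilon(s)|\le C_jL^{-c|j|}\exp(C_j|s|^\vartheta).$$
For $g\in\mathcal G$, a taper has two properties.

**(T1)** We have $\mu_\epsilon g\to g$ in every Sobolev space.

**(T2)** If $\hat g$ is constant on an open ball about $0$, then $\widehat{\mu_\epsilon g}=\hat g(0)+O(L^{-\infty})$ on that ball.

The first follows by dominated convergence. For the second, expand $\mu_\epsilon$ by Taylor's formula at $0$. The nonconstant terms contribute derivatives of $\hat g$, which vanish.

The next two propositions say that, near the origin, the functions $f^\sharp$ are asymptotically the functions with spectrum in $S$.

**Proposition 1.** *There is a symmetric convex body $S(t_0)$, with $S(0)=S$, having the following property. For each neighbourhood $\mathcal O$ of $S(t_0)$, some taper satisfies*
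$$\sup_{f\in\mathcal B_\epsilon}\int_{\mathbb R^d\setminus\mathcal O}|\widehat{\mu_\epsilon f^\sharp}|\,d\omega=O(L^{-\infty}).$$

**Proposition 2.** *Let $t_0=0$, and let $g\in\mathcal G$ have spectrum in the interior of $S$. There are a taper and functions $f_\epsilon\in\mathcal F$ such that*
$$\|f_\epsilon\|_{\mathcal F}+\|f_\epsilon^\sharp-\mu_\epsilon g\|+|f_\epsilon^\sharp(0)-g(0)|=O(L^{-\infty}).$$

### 2.2 Proof of Theorem 1

Put $I_k(g)=(2\pi)^{-d}\int|\hat g|^2|\omega|^{2k}d\omega$.

*Case A1.* Let $P=R^{-1/2}(D)h^{-1}A(D)h$, so that $\mathcal E(f)=\|f\|_V^2+\epsilon^{-2}\|P(wf)\|^2$. By H1, the functions $h^{\pm1}$ are temperate weights for the metric $dt^2+\langle\omega\rangle^{-2}d\omega^2$. The symbolic calculus [10, Section 18.5] shows that $P^{\pm1}$ differs from the multiplier $(AR^{-1/2})^{\pm1}(D)$ by an operator of order $\mp m-1$.

Write $g^\epsilon(t)=g(\Omega(t-\bar t_\epsilon))$. By (T1) and (T2),
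$$\|(P^\top)^{-1}(\mu_\epsilon g)^\epsilon\|^2\sim\Omega^{2m-d}I_m(g),\qquad \|P(\mu_\epsilon g)^\epsilon\|^2\sim\Omega^{-2m-d}I_{-m}(g), \tag{2.4}$$
where the second relation requires $\hat g$ to vanish near $0$. Put $J_\epsilon(t)=\rho_\epsilon(t)/(\epsilon^2h^2(t)\Omega^{d+2m})$. By (2.2),
$$J_\epsilon(\bar t_\epsilon)=\Omega^{-d-2m}\sup_f|f^\sharp(0)|^2/\mathcal E(f).$$

Take an even $g\in\mathcal G$ with $\hat g=1$ near $S(t_0)$. If $\mathcal E(f)\le1$, then $cf\in\mathcal B_\epsilon$. Proposition 1 and Fourier inversion give
$$|f^\sharp(0)|=\Big|\int f^\sharp\mu_\epsilon g\,ds\Big|+o(1)\le\Omega^d\|(P^\top)^{-1}(\mu_\epsilon g)^\epsilon\|+o(1).$$
Hence $\limsup J_\epsilon(\bar t_\epsilon)\le I_m(g)$. We let $\hat g$ decrease to the indicator of $S(t_0)$.

If $t_0=0$, take instead $g\in\mathcal G$ with spectrum in $\operatorname{int}S\setminus\{0\}$. Proposition 2 and (2.4) give $\liminf J_\epsilon(\bar t_\epsilon)\ge|g(0)|^2/I_{-m}(g)$. We let $\hat g$ approximate $|\omega|^{2m}\mathbf 1_S$.

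The sequence $t_\epsilon$ was arbitrary. Therefore $J_\epsilon\to(2\pi)^{-d}\int_S|\omega|^{2m}d\omega$ uniformly on $|t|\le T^{1/2}$, and $J_\epsilon$ stays bounded on $|t|\le MT$ for each $M$. Since $h\in L_2$, it remains to show that $|t|>MT$ contributes $o(\epsilon^2)$ for large $M$.

The bound $\rho_\epsilon(t)\le Ch_1^2(t)$ handles $|t|\ge ML^{1/p}$, which suffices if $\sigma\ge1$. If $\sigma<1$, it handles $|t|\ge T\log L$. For $M\le|t|\le\log L$, Lemma 1 below gives
$$\rho_\epsilon(Tt)\le\epsilon^2e^{-NQ(t)}(C\langle t\rangle)^{4N}\le\epsilon^2e^{-N|t|}.$$
This proves (1.3).

*Case A2.* Put $V_\epsilon(\omega)=\Omega^{2m}V(\Omega\omega)$. Then $V_\epsilon\asymp(\Omega^{-1}+|\omega|)^{-2m}$ and $V_\epsilon\to|\omega|^{-2m}$. Substituting $\bar A(D)g=\Omega^df/\epsilon$ in (2.1), we get
$$\frac{\rho_\epsilon(\bar t_\epsilon)}{h_1^2(\bar t_\epsilon)\Omega^{d-2m}}=\inf_f\left\{(2\pi)^{-d}\int|1-\widehat{f^\sharp}|^2V_\epsilon\,d\omega+\Omega^{d+2m}\|f\|_{\mathcal F}^2\right\}. \tag{2.5}$$
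Let $t_0=0$. Comparison with $f=0$ shows that the infimum may be restricted to $\mathcal B_\epsilon$.

Let $g\in\mathcal G$ have spectrum disjoint from $S$. By Proposition 1, the pairing of $\delta_0-f^\sharp$ with $\mu_\epsilon g$ equals $g(0)+o(1)$. By the Cauchy–Schwarz inequality and (T1), the lower limit of (2.5) is at least $|g(0)|^2/I_m(g)$.

Now let $g$ be as in Proposition 2, with $\hat g=1$ near $0$. By (T1) and (T2), the upper limit of (2.5) is at most $(2\pi)^{-d}\int|1-\hat g|^2|\omega|^{-2m}d\omega$.

Optimizing both bounds gives the limit $(2\pi)^{-d}\int_{\mathbb R^d\setminus S}|\omega|^{-2m}d\omega$, uniformly for $|\bar t_\epsilon|\le T^{1/2}$. Since $\int_{|t|>T^{1/2}}h_1^2\,dt=O(L^{-\infty})$, (1.4) follows. ∎

### 2.3 Proof of the propositions for $\sigma>1$

Put $\Lambda(s)=\log w(\bar t_\epsilon+s/\Omega)-\log w(\bar t_\epsilon)$. For every $\sigma$, H2 gives
$$|\partial^j\Lambda(s)|\le C_j(\Omega^{-|j|}+T^pN^{-|j|})\qquad(|j|\ge1,\ |s|\le2N). \tag{2.6}$$
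Now $T^p=L=N^\vartheta$ and $\vartheta\le\min(p,1)$. So for $|s|\le2N$,
$$|\Lambda(s)|\le CL(|s|/N)^{\min(p,1)}\le C|s|^\vartheta.$$
Hence $\mu_\epsilon^\pm=\chi(s/N)e^{\pm\Lambda(s)}$ are tapers.

For Proposition 1 take $S(t_0)=B$. By (2.3), $\mu_\epsilon^-f^\sharp$ is a finite sum of products $\chi_j(s/N)F_j(s)$, where
$$\chi_j(t)=(t_\epsilon+t)^j\chi(t),\qquad F_j(s)=\epsilon^{-1}w(\bar t_\epsilon)T^{|j|}f_j(\bar t_\epsilon+s/\Omega).$$
By the Cauchy–Schwarz inequality, $|\hat F_j|$ has mass at most $e^{2L}$. Its mass outside $(1+\delta)B$ is at most $e^{-cL}$, with $c=c(\delta)$.

The Fourier transform of $\chi_j(s/N)$ is bounded in $L_1$. Its mass outside any fixed neighbourhood of $0$ is $O(\exp(-cN^{\vartheta'}))$. Since $N^{\vartheta'}/L\to\infty$, convolving the two transforms proves the proposition.

For Proposition 2 take $f_\epsilon=\epsilon g^\epsilon/w(\bar t_\epsilon)$. We have $w(\bar t_\epsilon)=e^{o(L)}$, and $\phi\le1-c$ on the spectrum of $g$. Thus $\|f_\epsilon\|_{W_1}\le e^{-cL}$. The difference $f_\epsilon^\sharp-\mu_\epsilon^+g$ is supported in $|s|\ge N$ and is bounded by $e^L|g|$, so it is negligible. ∎

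### 2.4 Proof of Theorem 2

In Sections 2.4–2.6 we have $\sigma\le1$ and write $z=t+iy$. Fix $\nu$ with $1<\nu<\min(p,2)$.

We use the two-constants inequality in the following form. Let $v$ be plurisubharmonic and at most $M_1$ in the ball $|z-z_0|\le3r$. Let $v\le M_0\le M_1$ on the part of that ball where $y=y_0:=\operatorname{Im}z_0$. Then
$$v(z)\le M_0+C(M_1-M_0)|y-y_0|/r\qquad(|z-z_0|\le r). \tag{2.7}$$
To prove it, restrict $v$ to the complex line through $z$ with direction $y-y_0$, and estimate the harmonic measure of the arc in a half-disc.

Admissible functions are locally uniformly bounded above. For $\sigma<1$ they satisfy $v\le\log\langle z\rangle+C$ with a common $C$, by the Bernstein–Walsh inequality for a real cube. By (2.7), the upper regularization of $u$ is at most $Q$ on $\mathbb R^d$. Hence $u$ is itself admissible. Also $u\ge0$, $u(0)=0$ and $u(\bar z)=u(z)$.

*Step 1: comparison functions.* Let $\sigma=1$ and $M=\max_{\omega\in B,\,t\in K}|\omega\cdot t|$. On $\mathbb C$, replace $|y|$ in the slit strip $\{|y|<1/2\}\setminus[-M,M]$ by the bounded harmonic function with the same boundary values. The resulting function $v_1$ is subharmonic, and $v_1\le\max(|y|,1/2)$.

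The function $v_1-y$ is positive and harmonic for $0<y<1/2$. Hopf's lemma gives $\partial_yv_1(+i0)>1$. For each $\omega\in B$, the function $v_1(\omega\cdot z)$ is admissible, since it vanishes on $K$ and $Q>1$ outside $K$. Therefore
$$\liminf_{r\downarrow0}u(iry)/r\ge(1+c)H_B(y).$$

Let $\sigma<1$, and let $u_1$ be the function $u$ for $d=1$ and $Q=|t|^p$. If $|e|_K=1$, restriction to a line gives $u(\zeta e)\le u_1(\zeta)$ for $\zeta\in\mathbb C$. Equality holds, because $u_1(\omega\cdot z)$ is admissible for every $\omega\in K^\circ$.

By [15, Theorems I.4.1 and IV.5.1], $u_1(\zeta)$ equals $\int\log|\zeta-t|\,d\mu(t)$ plus a constant, where $\mu$ is a scaled Ullman distribution. Its density is continuous at $0$ and equals $\kappa_p/\pi$ there. Hence $u(iry)/r\to\kappa_p|y|_K$, which is the support function of $\kappa_pK^\circ$.

It remains to prove the convergence statement.

*Step 2: an upper bound.* Suppose that $Q(t_0+t)\le Q(t_0)+q\cdot t+C|t|^\nu$ for bounded $t$. This holds, for example, with $t_0=q=0$. Then, locally uniformly as $r\downarrow0$,
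$$u(t_0+rz)\le Q(t_0)+r\,(q\cdot t+C|y|+o(1)). \tag{2.8}$$
Indeed, restrict $u(t_0+z)-Q(t_0)-q\cdot\operatorname{Re}z$ to the line $t+\zeta y/|y|$. For real $\zeta$ it is at most $C|t|^\nu+C|\zeta|^\nu$. In the upper half-plane subtract the harmonic function $C\operatorname{Re}(-i\zeta)^\nu/\cos(\pi\nu/2)$. This function equals $C|\zeta|^\nu$ on the real axis and is negative on the imaginary axis. The half-disc estimate now gives the bound $C(|t|^\nu+|y|)$ for $|z|\le1$, and (2.8) follows.

*Step 3: the limits depend only on $y$.* Put $u_r(z)=u(rz)/r$. For $0<s<1$ and real $t'$, the function $u((1-s)z+st')-sQ(t')$ is admissible, since $Q$ and $\psi$ are convex. It is therefore at most $u$. Taking $s=\sqrt r$ and rescaling, we obtain
$$u_r((1-\sqrt r)z+t')\le u_r(z)+r^{(p-1)/2}Q(t').$$
We also have $0\le u_r\le C|y|+o(1)$. So (2.7) gives, on compact sets,
$$u_r(z')\le u_r(z)+C|y-y'|+o(1).$$
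Thus each sequence $r\downarrow0$ has a subsequence along which $u_r$ converges locally uniformly to a function $v(y)$. This function is plurisubharmonic, hence convex. It is even, and $c|y|\le v(y)\le C|y|$ by Steps 1 and 2.

*Step 4: uniqueness.* The function $H(y)=\lim_{M\to\infty}v(My)/M\ge v(y)$ is the support function of a symmetric convex body $S$. By a diagonal argument, $H$ is also a subsequential limit of $u_r$.

Let $\omega\in\operatorname{int}S$. For small $\delta$, the pluriharmonic function $v_0(z)=\omega\cdot y-\delta(|t|^2-|y|^2)$ is at most $H(y)-\delta$ on $|z|=1$. So $v_0<u_{r_0}$ near this sphere for some small $r_0$.

Replace $u$ by $\max(u,r_0v_0(z/r_0))$ in $|z|<r_0$. The new function is admissible, so $u\ge r_0v_0(z/r_0)$ there. Consequently every subsequential limit $v'$ satisfies $v'\ge\omega\cdot y$. Thus $v'\ge H\ge v$ for any two limits, and all limits equal $H$. ∎

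### 2.5 Proof of Proposition 1 for $\sigma\le1$

Now $T^p=N$. Put $Q_\epsilon(t)=-N^{-1}\log w(Tt)$. By H2, on compact sets we have
$$Q_\epsilon\to Q,\qquad|\nabla Q_\epsilon|\le C,\qquad|\nabla^2Q_\epsilon|\le C(1+|t|^{p-2}).$$
So $Q_\epsilon$ and $Q$ are locally bounded in $C^{1,\nu-1}$. It follows that $q_\epsilon:=\nabla Q_\epsilon(t_\epsilon)\to q:=\nabla Q(t_0)$, and that (2.8) holds at every $t_0$.

**Lemma 1.** *Put $v_\epsilon(z)=N^{-1}\sup_{f\in\mathcal B_\epsilon}\log^+|f(Tz)/\epsilon|$. Then*
$$\limsup_{\epsilon\to0,\ z'\to z}v_\epsilon(z')\le u(z).$$
*If $\sigma<1$, then also $v_\epsilon(z)\le2\log\langle z\rangle+C$ for $|z|\le\log L$ and small $\epsilon$.*

*Proof.* We first show that $v_\epsilon\le Q+o(1)$ on real compact sets. Let $\mathcal J$ be convolution with a mollifier of width $e^{-\sqrt L}$. The bound $\|wf\|_{H^{-m}}\le\epsilon$ gives $|\mathcal Jf|\le\epsilon e^{C\sqrt L}/w$ on $|t|\le CT$. With $k=\lceil L^{3/4}\rceil$, write
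$$f=\sum_{j<k}(I-\mathcal J)^j\mathcal Jf+(I-\mathcal J)^kf.$$
The sum is at most $2^k\epsilon e^{C\sqrt L}/w=\epsilon e^{o(N)}/w$. By (2.3), the derivatives of $f$ of order $k$ are at most $(Ck)^{Ck}$ in this region. So the last term is at most $e^{-k\sqrt L}(Ck)^{Ck}\le\epsilon$, as required.

Next, (2.3) gives
$$|f(z)|\le C\langle z\rangle^{j_0}\Big(\int e^{2\omega\cdot y}W_2\,d\omega\Big)^{1/2}.$$
For $\sigma=1$ this yields $v_\epsilon\le1+\psi(y)+o(1)$ locally uniformly.

For $\sigma<1$ it yields $|f(Tz)|\le e^{CN}$ when $|z|\le N^{1-\sigma}$. Note that
$$(N^{1-\sigma})^N=e^{L(1+o(1))}. \tag{2.9}$$
Fix $\delta\in(0,1]$. On $|z|\le\log L$, the function $f(Tz)/\epsilon$ therefore differs by $o(1)$ from its Taylor polynomial of degree $\lfloor(1+\delta)N\rfloor$. This polynomial is at most $e^{CN}$ on the real unit cube. The Bernstein–Walsh inequality gives $v_\epsilon\le(1+\delta)\log\langle z\rangle+C$, with $C$ independent of $\delta$.

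The upper limit in the lemma is thus plurisubharmonic and has admissible growth. By (2.7), it is at most $Q$ on $\mathbb R^d$. Hence it is at most $u$. ∎

By [7, Chapter IV], there is an entire function $G$ with
$$G(0)=1,\qquad|G(z)|\le C\exp(-|t|^\nu+C_0|y|^\nu).$$
For small $\delta,r>0$ define $G_\epsilon$ by $G_\epsilon(rNz)=G((\delta rN)^{1/\nu}z)$. Then
$$|G_\epsilon(rNz)|\le C\exp\big(\delta rN(-|t|^\nu+C_0|y|^\nu)\big). \tag{2.10}$$

Put $\tilde\Lambda(s)=\Lambda(s)+q_\epsilon\cdot s$. For $|s|\le2N$,
$$|\tilde\Lambda(s)|\le C_1N|s/N|^\nu,\qquad|\nabla\tilde\Lambda(s)|\le C|s/N|^{\nu-1},$$
and (2.6) bounds the higher derivatives. Given $\delta$, we always take $r$ so small that $\delta r^{1-\nu}\ge4C_1$. The decay of $G_\epsilon$ and its derivatives then absorbs $e^{\pm\tilde\Lambda}$. Hence
$$\mu_\epsilon^\pm(s)=\chi(s/(rN))\,G_\epsilon(s)\,e^{\pm\tilde\Lambda(s)}$$
are tapers.

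For $t_0\ne0$, let $S(t_0)$ be the ball whose radius is the constant $C$ in (2.8). Let $H$ be the support function of $S(t_0)$. We have $\mu_\epsilon^-f^\sharp=\chi(s/(rN))G_\epsilon F$, where
$$F(s)=\epsilon^{-1}w(\bar t_\epsilon)f(\bar t_\epsilon+s/\Omega)e^{-q_\epsilon\cdot s}$$
is entire. Apply Lemma 1 together with (2.8), or with Theorem 2 if $t_0=0$. For a sufficiently small fixed $r$ and small $\epsilon$,
$$|F(rNz)|\le\exp\big(rN(H(y)+\delta/2)\big)\qquad(|z|\le3).$$

Let $\operatorname{dist}(\omega,S(t_0))\ge(C_0+1)\delta$. Choose a unit vector $e$ with $\omega\cdot e\ge H(e)+(C_0+1)\delta$. Put $\Psi(z)=(G_\epsilon F)(rNz)e^{irN\omega\cdot z}$. By (2.10),
$$|\Psi(t+ile)|\le C\exp\big(\delta rN(\tfrac12-|t|^\nu-l)\big)\qquad(|t|\le2,\ 0\le l\le1).$$
The Cauchy–Riemann equations give
$$\int\chi\Psi\,dt=\int\chi(t)\Psi(t+ie)\,dt+i\int_0^1\!\!\int\partial_e\chi(t)\,\Psi(t+ile)\,dt\,dl.$$
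In both terms $l=1$ or $|t|\ge1$. Hence $|\widehat{\mu_\epsilon^-f^\sharp}(\omega)|\le e^{-cN}$.

By Cauchy's estimates, the same transform is at most $C_ke^{CN}\langle\omega\rangle^{-k}$ for every $k$. A weighted geometric mean of the two bounds is $Ce^{-cN}\langle\omega\rangle^{-d-1}$. Since $\delta$ is arbitrary, the proposition follows. ∎

### 2.6 Proof of Proposition 2 for $\sigma\le1$

We cut off the desired function and correct it to an entire one. Since $t_0=0$, we have $q_\epsilon\to0$ and $w(\bar t_\epsilon)=e^{o(N)}$. Put
$$F_0(z)=(gG_\epsilon)(rNz)\,e^{rNq_\epsilon\cdot z}/w(\bar t_\epsilon).$$
The spectrum of $g$ lies in the interior of $S$, so $|g(z)|\le C\exp(H_S(y)-c|y|)$. For small $\delta$, (2.10) gives
$$(rN)^{-1}\log|F_0(z)|\le H_S(y)-\delta(|t|^\nu+|y|)+o(1)\qquad(|z|\le3).$$
Choose $r$ so small that $|u_r-H_S|\le\delta/4$ and $|F_0|\le e^{N/2}$ on this ball. Then choose $l\in(1/2,1)$ with $(1-l)u_r\le\delta/4$ there.

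Put $\chi_1(z)=\chi(t)\chi(y)$. On the support of $\bar\partial\chi_1$ we have $|t|\ge1$ or $|y|\ge1$. Hence $|F_0|\le\exp(lNu(rz)-cN)$ there.

By Hörmander's theorem [9, Theorem 4.4.2], the equation $\bar\partial F_1=F_0\bar\partial\chi_1$ has a solution with
$$\int|F_1|^2e^{-2lNu(rz)}\langle z\rangle^{-4}\le\int|F_0\bar\partial\chi_1|^2e^{-2lNu(rz)}\le Ce^{-2cN}.$$
On the ball of radius $1/N$ about $z$ we have $|F_1(z)|\le C(N^{-1}\sup|\bar\partial F_1|+N^d\|F_1\|_{L_2})$, by [10, Lemma 15.1.8]. Therefore
$$|F_1(z)|\le\langle z\rangle^2\exp\Big(-cN+lN\sup_{|z'-z|\le1/N}u(rz')\Big). \tag{2.11}$$

On real compact sets, this supremum is at most $Q(rt)+o(1)$. For all real $t$ it is at most $C+\log\langle t\rangle$, while $Q_\epsilon(t_\epsilon+rt)\ge c|t|$ for large $|t|$. Hence
$$w(\bar t_\epsilon+rTt)\,|F_1(t)|\le e^{-cN}\langle t\rangle^{-d}\qquad(t\in\mathbb R^d). \tag{2.12}$$

The function $F=\chi_1F_0-F_1$ is entire. Define
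$$f_\epsilon(\bar t_\epsilon+rTz)=\epsilon F(z)\Theta(z),\qquad\Theta(z)=\prod_{j=1}^d\left(\frac{\sin(z_j/\varrho)}{z_j/\varrho}\right)^k,$$
where $(k,\varrho)=(4,1)$ if $\sigma=1$ and $(k,\varrho)=(\lceil N\rceil,N^{1-\sigma})$ if $\sigma<1$.

In the variable $s=rNz$, the function $\Theta$ has exponential type $O(L^{-c})$ and is bounded by $1$ on $\mathbb R^d$. By Bernstein's inequality, $\mu_\epsilon=\Theta\mu_\epsilon^+$ is a taper. We have $f_\epsilon^\sharp=\mu_\epsilon g-w\Theta F_1$, and (2.12) bounds the last term. It remains to show that $\|f_\epsilon\|_{W_1}\le e^{-cL}$.

*Let $\sigma=1$.* By (2.11) and the bound $u\le1+\psi$, uniformly in $y$,
$$\|f_\epsilon(\cdot+iTy)\|\le\exp\big(-L+(l+o(1))L(1+\psi(y))\big).$$
By Plancherel's theorem, the square of the left-hand side is $(2\pi)^{-d}\Omega^d\int|\hat f_\epsilon(\Omega\omega)|^2e^{2L\omega\cdot y}d\omega$.

Divide the $\omega$-space into cubes of side $1/L$. For the cube with centre $\omega_1$ choose $y$ with $\omega_1\cdot y=\phi(\omega_1)+\psi(y)$. Then $\psi(y)=(\beta-1)\phi(\omega_1)$. The contribution of this cube to $\|f_\epsilon\|_{W_1}^2$ is at most
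$$\exp\big(-2L(1-l-o(1))(1+(\beta-1)\phi(\omega_1))\big).$$
Summing over the cubes gives the claim.

*Let $\sigma<1$.* By (2.11), $|F|\le e^{CN}\langle z\rangle^{lN+2}$, so $F$ is a polynomial. The spectrum of $f_\epsilon$ therefore lies in the ball of radius $Ck/(\varrho T)\le CN^{1/\beta}$. On this ball $W_1^{-1}\le e^{CN}$.

On $\mathbb R^d$ we have $|\Theta(t)|\le(C/\langle t/\varrho\rangle)^k$. Hence $|F\Theta|\le e^{CN}\varrho^{lN+2}\langle t/\varrho\rangle^{-d}$. By (2.9) and $N=o(L)$, we get $\|f_\epsilon\|_{W_1}\le e^{-(1-l-o(1))L}$. ∎

*Verification of (1.5).* Restriction to complex lines and composition with linear functionals, as in Step 1 of Section 2.4, reduce the problem to $d=1$. Take $A=R=1$, $w=e^{-c_1t^2}$ and $V=e^{-2c_2\omega^2}$.

By Mehler's formula, $wV(D)w$ has eigenvalues $e^{-(2k+1)s}$. Its normalized eigenfunctions $e_k$ are the Hermite functions with Gaussian factor $\exp(-c_1t^2\coth s)$. By (2.2),
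$$\frac{\rho_\epsilon(0)}{\epsilon^2h^2(0)}=\sum_k\frac{e_k^2(0)}{1+\epsilon^2e^{(2k+1)s}}\sim\frac2\pi\left(\frac{Lc_1\coth s}s\right)^{1/2}.$$
Comparison with the pointwise statement of Theorem 1 gives (1.5).

### 2.7 Proof of Theorem 3

Put $\tilde V=(2\pi)^{-d}|\hat h_1|^2*V$ and $\tilde R=(2\pi)^{-d}|\hat h|^2*R$. The risk of $\mathcal K(D)Y$ equals
$$(2\pi)^{-d}\int\big(|1-\mathcal KA|^2\tilde V+\epsilon^2|\mathcal K|^2\tilde R\big)d\omega\ \ge\ (2\pi)^{-d}\int\frac{\epsilon^2\tilde V\tilde R}{|A|^2\tilde V+\epsilon^2\tilde R}\,d\omega, \tag{2.13}$$
and the lower bound is attained. All derivatives of the weights belong to $L_2$. Hence $\tilde R\sim\|h\|^2R$ at infinity, and under A2 also $\tilde V\sim\|h_1\|^2V$.

Suppose that $h_1$ satisfies H1, and fix $\bar t_\epsilon=t$. The argument of Section 2.3 applies with the scales for $p=1$, since it needs only the derivative bounds and at most polynomial growth of $w$. So the pointwise formulas of Theorem 1 hold with $S=B$ and $\Omega=L^{1/\beta}$. By Fatou's lemma, (1.3) and (1.4) hold as lower bounds in this case.

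(ii) Consider the integrands in (2.13) for the Wiener filter and for the best filter. Both are at most $CV$. Both are exponentially small on $(1-\delta)L^{1/\beta}B$, and are equivalent to $\|h_1\|^2V$ outside $(1+\delta)L^{1/\beta}B$. So both risks are given by (1.4) with $S=B$ and $\Omega=L^{1/\beta}$. The claim now follows from Theorems 1 and 2 and the preceding paragraph.

(i) Define $\lambda\sim L^{1/\beta}$ by $\lambda^{-2m}e^{-2\lambda^\beta}=\epsilon^2$. For the Wiener filter,
$$1-\mathcal KA\asymp\big(1+\epsilon^{-2}\langle\omega\rangle^{-2m}e^{-2\phi}\big)^{-1}.$$

Let $\beta\le1$, so that $\sigma>1$. Since $\phi$ is subadditive, $\tilde V\le CV$. The integrand on the left of (2.13) is therefore at most $C\min(V,\epsilon^2\langle\omega\rangle^{2m})$. For $\delta\lambda\le|\omega|_B\le(1-\delta)\lambda$ it is equivalent to $\epsilon^2\|h\|^2|\omega|^{2m}$. Thus the Wiener filter attains (1.3).

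Let $\beta>1$. Choose $e\ne0$ in the support of $\hat h_1$. Let $\omega$ and $v$ range over small balls of fixed radius about $\lambda e/|e|_B+e/2$ and $e$. Then $|\omega|_B\ge\lambda$ and $|\omega-v|_B\le\lambda-c$. For these $\omega$,
$$1-\mathcal KA\ge c,\qquad\tilde V(\omega)\ge c\epsilon^2\exp(c\lambda^{\beta-1}).$$
So the Wiener risk is at least $\epsilon^2\exp(cL^{1-1/\beta})$. On the other hand, $\tilde V\le Ce^{-c\phi}$. The choice $\mathcal K=A^{-1}\mathbf 1_{M\lambda B}$ with large $M$ then shows that $\rho_\epsilon\le\epsilon^2L^C$. ∎

### 2.8 Proof of Theorem 4. Auxiliary functions

Near the cut-off frequency, $A(D)$ and $V^{-1/2}(D)$ act almost as shifts to the two sides of the strip. This turns (2.2) into Szegő's extremal problem. We build both bounds from the solution of that problem.

Translate and divide by $h_1(t)$. We may then suppose that $t=0$ and $h(0)=h_1(0)=1$, with $\epsilon$ replaced by $\epsilon h(t)/h_1(t)\le C\epsilon$. Now $\epsilon^2=A^2(\lambda)V(\lambda)$, and (1.6) becomes
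$$\rho_\epsilon(0)\sim\frac{V(\lambda)e^{U(0)}}{2\Delta\sin\pi\theta}. \tag{2.14}$$
We use only bounds that are uniform over these translates. They are $|h_1(s+iy)|\asymp h_1(s)$ for $|y|\le\eta$ and, for $w=h^{\pm1}$ or $h_1^{\pm1}$,
$$w(s+s')\le C\langle s'\rangle^Cw(s),\qquad|w^{(j)}|\le C_jw,\qquad\|(\log w)'\|\le C. \tag{2.15}$$
A quantity is *negligible* if it is $O(\lambda^{-\infty})$.

Put $\ell=c_0\lambda^{1-\beta/2}$. Then $\Delta\ell\asymp\lambda^{\beta/2}$ and $\Delta\ell^2\asymp\lambda$. By H3, for small $c_0$ and large $\lambda$,
$$(\tau+3\ell)\,y_j\le(2\eta-c)\lambda,\qquad j=1,2. \tag{2.16}$$
Write $F_{(1)}(s)=F(s-iy_1)$, $F_{(2)}(s)=F(s+iy_2)$ and $F^*(z)=\overline{F(\bar z)}$.

*Factorization of $h_1$.* By Akhiezer's theorem [2, Section 7.5], $h_1=EE^*$, where $E$ is entire of exponential type and has no zeros in the upper half-plane. Multiplying $E$ by an exponential, we arrange that
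$$E(0)=1,\qquad\log|E(s+iy)|^2=\mathcal P_y[\log h_1](s)\quad(y>0).$$
By (2.15), $|E'/E|\le Cy^{-1/2}$ at height $y$. By (2.15) and the identity $E=h_1/E^*$, we have $|E|^{\pm1}\le C\langle z\rangle^C$ for $\operatorname{Im}z\ge-\eta$. Thus $1/E$ has spectrum in $(-\infty,0]$, and $E^*$ has spectrum in $[0,\tau]$.

*The Szegő function.* Let $Z$ be holomorphic in the strip with $|Z|^2=e^U$. Then
$$|Z_{(2)}|=|E_{(2)}|,\qquad|Z_{(1)}|=h/|E^*_{(1)}|,\qquad|U(z)|\le C\log(2+\Delta+|z|).$$
The boundary values of $U$ have derivatives bounded in $L_2$. The derivative $\partial_yU$ is obtained from these boundary values by multipliers $\pm v\cosh(y'v)/\sinh(\Delta v)$ with $0\le y'\le\Delta$. These multipliers equal $\pm\Delta^{-1}+O(|v|)$. Hence, on both boundary lines,
$$|Z'/Z|\le\varrho(s)+C\Delta^{-1}\log(2+\Delta+|s|),\qquad\|\varrho\|\le C. \tag{2.17}$$

*The two kernels.* Put
$$k(z)=\frac1{2\pi}\int\frac{e^{-ivz}\,dv}{e^{2y_2v}+e^{-2y_1v}}=\frac1{4\Delta\sin\frac{\pi(2y_1-iz)}{2\Delta}},\qquad\tilde k(z)=\frac1{4i\Delta\sinh\frac{\pi z}{2\Delta}}.$$
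By Plancherel's theorem,
$$\|k_{(1)}\|^2+\|k_{(2)}\|^2=k(0)=(4\Delta\sin\pi\theta)^{-1}.$$
On the boundary, $|\tilde k|=|k|\le C\Delta^{-1}e^{-|s|/\Delta}$. The only pole of $\tilde k$ in the strip is at $0$, with residue $1/(2\pi i)$. So every holomorphic $F$ of polynomial growth in the closed strip satisfies
$$|F(0)|^2\le k(0)\big(\|F_{(1)}\|^2+\|F_{(2)}\|^2\big). \tag{2.18}$$

*Smoothing.* Call a family $F$ *flat* for a weight $w$ if $\|wF'\|=o(\ell)\|wF\|$. Let $w$ satisfy the first inequality of (2.15). Suppose that $M(0)=1$ and that $M(\ell\,\cdot)$ stays bounded in $C_c^\infty[-2,2]$. Minkowski's inequality gives
$$\|w(M(D)F-F)\|\le C\ell^{-1}\|wF'\|,\qquad\|wM(D)F'\|\le C\|wF'\|.$$
Thus $M(D)$ preserves flatness and changes a flat function by a relative error $o(1)$. This applies to $M_0(v)=\chi(2v/\ell)$ and to
$$M_j^\pm(v)=\chi(v/\ell)\exp\big(\pm[b_j(\lambda+v)^\beta-b_j\lambda^\beta-y_jv]\big).$$

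We have $\Delta^{-1}+\Delta^{-1/2}=o(\ell)$. By (2.17), $Zk$ and $z\tilde k/Z$ are therefore flat on both boundary lines, for the weights $|Z|^{-1}$ and $|Z|$ respectively. Define
$$X=M_0(D)(Zk),\qquad\tilde X=M_0(D)(z\tilde k/Z),\qquad\Phi(z)=\frac{\tilde X(z)}{2\pi iz\,\tilde X(0)}.$$
The functions $X$ and $\tilde X$ are entire with spectrum in $[-\ell,\ell]$. Each of their Schwartz seminorms is bounded by a power of $\lambda$. Applying (2.18) to $X/Z-k$ and to $Z\tilde X-z\tilde k$, we get
$$X(0)\sim Z(0)k(0),\qquad2\pi i\,\tilde X(0)Z(0)\to1.$$
Together with the bound on $E'/E$, this gives two facts.

**(a)** The functions $(X/E)_{(2)}$ and $(E\Phi)_{(2)}/Z(0)$ are flat for the weight $1$. Their norms are equivalent to $\|k_{(2)}\|$.

**(b)** The functions $(E^*X)_{(1)}$ and $(\Phi/E^*)_{(1)}/Z(0)$ are flat for the weights $h^{-1}$ and $h$ respectively. Their weighted norms are equivalent to $\|k_{(1)}\|$.

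Finally, let $F$ be flat for $w=h^{\pm1}$. One integration by parts shows that $we^{\pm i\lambda s}F$ is asymptotically orthogonal to its complex conjugate.

### 2.9 Proof of Theorem 4. Lower bound

The function $F=X/E$ has spectrum in $(-\infty,\ell]$. Moving the line of integration to $\operatorname{Im}z=-\eta$, we get
$$|\partial^j\hat F(v)|\le\lambda^{C_j}e^{\eta(v+\ell)}.$$
Use a smooth cut-off on $[-2\lambda,-2\lambda+\ell]$ to write $F=F_0+F_1$. Here $F_0$ has spectrum in $[-2\lambda,\ell]$, and $F_1$ has spectrum in $(-\infty,-2\lambda+\ell]$. Each Schwartz seminorm of $F_1$ is at most $e^{-(2\eta+o(1))\lambda}$. Put $f=e^{-i\lambda s}F_0$. Then $f(0)\sim Z(0)k(0)$.

In $V(\lambda)\|f\|_V^2$, the frequencies $|\omega|\le\lambda-\ell$ are damped by $e^{-c\Delta\ell}$. Near $-\lambda$ the transform $\hat f$ is exponentially small. Up to negligible terms, (a) gives
$$V(\lambda)\|f\|_V^2=\|M_2^+(D)F_{(2)}\|^2\sim\|k_{(2)}\|^2.$$

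Next,
$$h_1f=e^{-i\lambda s}E^*X-e^{-i\lambda s}h_1F_1.$$
Comparing spectra, we see that the last term has spectrum in $[-\lambda-\tau,-\lambda+\ell+\tau]$. By (2.16), it remains negligible after we apply $h^{-1}A(D)/A(\lambda)$. In the first term, the frequencies above $\lambda+\ell$ are damped by $e^{-c\Delta\ell}$. Up to negligible terms, (b) gives
$$V(\lambda)\epsilon^{-2}\|h^{-1}A(D)(h_1f)\|^2=\|h^{-1}M_1^-(D)(E^*X)_{(1)}\|^2\sim\|k_{(1)}\|^2.$$

Thus $\mathcal E(f)\sim k(0)/V(\lambda)$. These representations also show that $f$ and $\bar f$ are asymptotically orthogonal for $\mathcal E$. Multiply $f$ by a unimodular constant so that $f(0)>0$, and use $f+\bar f$ in (2.2). We get
$$\rho_\epsilon(0)\ge(2+o(1))V(\lambda)|Z(0)|^2k(0),$$
which is the lower bound in (2.14).

### 2.10 Proof of Theorem 4. Upper bound

Put
$$n(v)=\int_{\operatorname{Im}z=-y_1}e^{-ivz}\frac{\Phi(z)}{E^*(z)}\,dz.$$
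Moving the line downwards shows that $n(v)=0$ for $v>\ell$. Moving it upwards across the pole gives
$$1-n(v)=-\int_{\operatorname{Im}z=\eta}e^{-ivz}\frac{\Phi(z)}{E^*(z)}\,dz,\qquad|\partial^j(1-n(v))|\le\lambda^{C_j}e^{\eta(v+\ell)}.$$
The lines $\operatorname{Im}z=\pm1/\lambda$ give $|\partial^jn|\le\lambda^{C_j}$ everywhere.

Let $n_+(\omega)=n(\omega-\lambda)$ and $n_-(\omega)=\overline{n_+(-\omega)}$. Let $\chi_0$ be a smooth even cut-off, equal to $1$ for $|\omega|\le\lambda+\ell$ and to $0$ for $|\omega|\ge\lambda+2\ell$. Define the estimator
$$x^*(0)=\int Yg\,ds,\qquad g(s)=\frac1{2\pi}\int e^{i\omega s}\frac{\mathcal K(\omega)}{A(\omega)}\,d\omega,\qquad\mathcal K=(n_++n_--1)\chi_0. \tag{2.19}$$
At other points it is defined by the translation and normalization of Section 2.8.

*Noise term.* This term equals $\epsilon^2\|hg\|^2=V(\lambda)\|hA(\lambda)g\|^2$. In $A(\lambda)g$, the frequencies $|\omega|\le\lambda-\ell$ are negligible. Near $\lambda$ we may replace $\mathcal K$ by $n_+$, by (2.16). So, up to a negligible Schwartz function,
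$$A(\lambda)g=2\operatorname{Re}\big(e^{i\lambda s}M_1^+(-D)(\Phi/E^*)_{(1)}\big).$$
By (b), the noise term is equivalent to $2V(\lambda)|Z(0)|^2\|k_{(1)}\|^2$.

*Signal term.* This term equals $(2\pi)^{-1}\int|\mathcal R|^2V\,d\omega$, where $\mathcal R(\omega)$ is the error of the estimator on the noiseless input $x=h_1e^{-i\omega s}$. Write
$$1-\mathcal K=(1-n_+)+(1-n_-)+(1-\chi_0)(n_++n_--1),$$
and correspondingly $\mathcal R=\mathcal R_++\mathcal R_-+\mathcal R_0$.

The term $\mathcal R_0$ is supported in $|\omega|\ge\lambda-\tau$ and is at most $e^{-(2\eta+o(1))\lambda}$. By (2.16), its contribution divided by $V(\lambda)$ is negligible.

Since $h_1/E^*=E$,
$$\mathcal R_+(\lambda+v)=-\int_{\operatorname{Im}z=y_2}e^{-ivz}E(z)\Phi(z)\,dz.$$
The same shifts of the line show that this vanishes for $v<-\ell$ and is bounded by $\lambda^C$. The range $v\ge\ell$ is damped by $V(\lambda+v)/V(\lambda)$. Up to negligible terms, Plancherel's theorem and (a) give
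$$\frac1{2\pi V(\lambda)}\int|\mathcal R_+|^2V\,d\omega=\|M_2^-(-D)(E\Phi)_{(2)}\|^2\sim|Z(0)|^2\|k_{(2)}\|^2.$$
The term $\mathcal R_-$ contributes the same amount, and its support is disjoint from that of $\mathcal R_+$.

The total risk of (2.19) is therefore $(2+o(1))V(\lambda)|Z(0)|^2k(0)$. This proves (2.14). All estimates are uniform over the translates of the weights, so Theorem 4 follows. ∎
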